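# Optimal rates for nonparametric regression with randomly truncated data: the role of the covariate's density

Claude

*Autonomous unpublished manuscript*

**Abstract** We find the minimax rates, in the uniform norm, for a Hölder regression function and for the covariate's density when a nonnegative response is left truncated by an independent variable. The truncation distribution function is unknown and may vanish arbitrarily fast at the origin. We assume that the regression function and the density are bounded away from zero on a cube, and that the conditional laws of the response are bounded by a multiple of a known law with enough moments. Unlike with complete data, the regression rate can depend on the smoothness of the density. It can also depend on that of the conditional variance and higher central moments. One formula covers all these effects when smoothness is nonincreasing from the density to the successive moments. We also characterize the rates that one estimator can attain on finitely many classes at once. Not knowing whether the regression function or the density is the smoother can cost a power of the sample size. In the model without conditions on the central moments, a sample of untruncated covariates removes this cost.

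**Keywords** Adaptation · Design density · Minimax rate · Nonparametric regression · Truncated data · Uniform convergence

## 1 Introduction

Consider a nonnegative response $Y$ and a covariate vector $\mathbf X$ with density $v$ on $\Omega=[0,1]^d$. The regression function is

$$m(x)=\mathbb E[Y\mid \mathbf X=x]=\psi(x)/v(x),\qquad \psi:=mv. \tag{1}$$

For complete data and $m$ of smoothness $\beta$, the optimal uniform rate is $(\log n/n)^{\beta/(2\beta+d)}$ (Stone 1982). Local polynomials reach it as soon as $v$ is bounded above and below; see Fan (1992) on this design adaptivity. Neither a smoother $v$ nor a constant error variance improves the exponent.

Now let $T$ be independent of $(\mathbf X,Y)$, with distribution function (df) $G$. Under random left truncation, $(\mathbf X,Y,T)$ is recorded if $Y\ge T$ and leaves no trace otherwise. Put $\alpha=\mathbb P(Y\ge T)$. Given their number $n$, the recorded triples are iid. We write $\mathbf P,\mathbf E$ for their law and $\mathbb P,\mathbb E$ for that of the population, so that

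$$\mathbf E[\xi(\mathbf X,Y)]=\alpha^{-1}\,\mathbb E[G(Y)\xi(\mathbf X,Y)]. \tag{2}$$

Ould-Saïd and Lemdani (2006) estimated $\psi$ and $v$ by kernel sums with a common bandwidth, dividing each term by the Lynden-Bell (1971) estimator of $G(Y_i)$. They proved a uniform rate and asymptotic normality for the ratio, under a condition that keeps $G(Y)$ away from zero. Spline, local polynomial and hazard-based estimators are studied by Park (2004), Liang et al. (2011) and Linton et al. (2011). Lewbel and Linton (2002) treat fixed truncation with independent errors. Without covariates, the Gaussian limit theory extends to $\mathbb E[1/G(Y)]<\infty$ (Woodroofe 1985; Stute and Wang 2008). Even this condition fails for an exponential lifetime and a truncation variable uniform on $[0,1]$.

Our starting point is the covariance matrix $\Sigma(x)$ of Ould-Saïd and Lemdani. It shows that their estimators of $m(x)$ and $v(x)$ have a limiting covariance proportional to $\mathrm{Cov}(Y,1/G(Y)\mid\mathbf X=x)$. So, under truncation, information on $v$ is information on $m$. When $G$ vanishes at the origin, this affects the rate. Responses near zero are then rarely seen, and they count fully in $v$ but hardly at all in $\psi$. The denominator in Eq. (1) becomes the harder part, and its smoothness matters.

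The aim of this paper is to determine this effect for an arbitrary decay of $G$. For example, let $d=2$, let $T$ be uniform on $[0,1]$, and let $Y\in[0,1]$ have conditional densities bounded by a multiple of $y^{-1/2}$. Then:

- if $m$ and $v$ are Lipschitz, the optimal rate for $m$ is $(\log n/n)^{1/5}$;
- if a specified one of the two has a Lipschitz gradient, it is $(\log n/n)^{1/4}$;
- if we do not know which one has, it is $(\log n/n)^{1/5}$ again.

That the covariates' law is informative under length-biased sampling is known in parametric and semiparametric models (Bergeron et al. 2008; Chan 2013). Slow rates caused by unbounded inverse weights are studied by Khan and Tamer (2010) and Ma and Wang (2020), and minimax regression under selection on the covariates by Zamolodtchikov (2026). The design density also enters rate results for treatment effects, through higher-order bias terms (Robins et al. 2008; Kennedy et al. 2024). To our knowledge, neither its effect on the minimax regression rate under truncation nor the resulting obstacle to adaptation has been described.

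We borrow several general ideas: moduli of continuity within and between classes (Donoho and Liu 1991; Cai and Low 2005), fitting under multiscale constraints (Nemirovski 1985), selection along an ordered list of classes (Lepski 1991), clipped means (Bubeck et al. 2013) and minimax quantiles (Ma et al. 2024).

Section 2 gives preliminary estimators and Sect. 3 the estimator of $m$. The results are stated in Sect. 4, illustrated in Sect. 5 and proved in Sect. 6.

## 2 Estimation of the weights and of the covariate's density

An integer $J\ge1$, a constant $L>1$ and a df $F_0$ on $[0,\infty)$ are given. We suppose throughout that, for $x\in\Omega$,

$$\mathbb P(Y\in \mathrm dy\mid\mathbf X=x)\le L\,F_0(\mathrm dy),\qquad L^{-1}\le v(x)\le L,\qquad m(x)\ge L^{-1}. \tag{3}$$

Thus $F_0$ is only an envelope. We write $n_*=n/\log n$, and $\|\cdot\|$ for the supremum norm on $\Omega$.

Let $S(y)=\mathbb P(Y\ge y)$, $t=1/(2L)$ and $\lambda=1/S(t)$. By the Paley–Zygmund inequality,

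$$1\le\lambda\le\Lambda:=4L^3\int y^2\,\mathrm dF_0 .$$

For $y\le z$ we have $D(y,z):=\mathbf P(T\le y,\,Y\ge z)=G(y)S(z)/\alpha$. Hence

$$w(y):=\frac{D(t,y\vee t)}{D(t,t)\,D(y,y\vee t)}=\frac{\lambda\alpha}{G(y)}. \tag{4}$$

Let $D_n$ be the empirical version of $D$ from the first $n_1=\lfloor n/2\rfloor$ observations. Define $w_n(y)$ by substituting $D_n$ for $D$ in Eq. (4) if $D_n(y\wedge t,y\vee t)\ge A/n_*$, and put $w_n(y)=0$ otherwise. The absolute constant $A$ is fixed in Lemma 6.2.

For a function $H\ge0$ and $k>0$, define

$$\mathcal U_k(H)=\Big\{u:\ |u|\le1,\ \int u^2H\,\mathrm dF_0\le \frac1k\Big\},\qquad [g]_{k,H}=\sup_{u\in\mathcal U_k(H)}\int gu\,\mathrm dF_0 . \tag{5}$$

We omit $H$ when $H=G$. The norm $[g]_k$ measures how much $\int g\,\mathrm dF_0$ can change without $k$ truncated observations detecting it.

Let $\mathcal G_n$ be the set of monic polynomials of degree at most $J$ with all roots in $\{0,1/n,\dots,1\}$, including the constant $1$. Let $\mathcal H_n$ be the set of $h=2^{-i}$, $i\ge0$, with $n_*h^d\ge1$. For $g\in\mathcal G_n$ and $h\in\mathcal H_n$, put

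$$H_n(y)=D_n(y\wedge t,t),\qquad \sigma_g(h)=[g]_{n_*h^d,\,H_n},\qquad \tau=n_*h^d\sigma_g(h).$$

Fix an integer $\ell$ not smaller than any smoothness index used below. Partition $\Omega$ into dyadic cubes of side $h$. Let $\Pi_h$ be the orthogonal projection in $L^2(\Omega)$ onto the piecewise polynomials of degree at most $2\ell$, and let $K_h$ be its kernel. With $(z)_\tau=(-\tau)\vee(z\wedge\tau)$, we estimate

$$\psi_g(x)=\lambda v(x)\,\mathbb E[g(Y)\mid\mathbf X=x]$$

by

$$\psi_{g,h}(x)=\frac1{n-n_1}\sum_{i>n_1}K_h(x,\mathbf X_i)\,\big(g(Y_i)w_n(Y_i)\big)_\tau . \tag{6}$$

Up to the factor $\lambda$, the choices $g=1$ and $g=y$ give estimators of $v$ and $\psi$.

## 3 Construction of the new estimator

Let $\mu_j(x)=\mathbb E[(Y-m(x))^j\mid\mathbf X=x]$, so that $\mu_0=1$ and $\mu_1=0$. For $b>0$, let $\mathcal C(b)$ be the Hölder ball on $\Omega$ of radius $L$. Its elements have all derivatives of order less than $b$ bounded by $L$, and those of order $\lceil b\rceil-1$ are Hölder with exponent $b-\lceil b\rceil+1$ and constant $L$.

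A *smoothness vector* is

$$\kappa=(\beta,s_1,\dots,s_J),\qquad \beta>0,\quad s_1\ge\dots\ge s_J>0 .$$

We put $s_{J+1}=0$. Let $\Theta(\kappa)$ be the set of $\theta=(\lambda,v,m,\mu_2,\dots,\mu_J)$ such that $\lambda\in[1,\Lambda]$, $v$ is a density, $v\wedge m\ge1/L$, and

$$m\in\mathcal C(\beta),\qquad v\in\mathcal C(s_1),\qquad \mu_j\in\mathcal C(s_j)\quad(2\le j\le J). \tag{7}$$

The basic case is $J=1$. There only $m$ and $v$ are constrained, and we write $\kappa=(\beta,s)$.

For a polynomial $g$ of degree at most $J$, set

$$\psi_g^\theta=\lambda v\sum_{l=0}^J\mu_l\,\frac{g^{(l)}(m)}{l!}. \tag{8}$$

At the true parameter this equals $\psi_g$. We say that $\theta$ *fits the data* if

$$\|\psi_{g,h}-\Pi_h\psi_g^\theta\|\le2B\,\sigma_g(h)\qquad\text{for all }g\in\mathcal G_n,\ h\in\mathcal H_n . \tag{9}$$

The constant $B$, fixed in Lemma 6.3, depends only on $F_0,L,J,d,\ell$.

Given a finite ordered list $\mathcal K$ of smoothness vectors, fix a sequence in each $\Theta(\kappa)$ that is dense for the uniform norm. Let $\hat\kappa$ be the first vector whose sequence contains a parameter fitting the data, and let $\hat\theta$ be the first such parameter. If there is none, take a fixed element of one of the sets $\Theta(\kappa)$. Our estimators are the components $\hat m$ and $\hat v$ of $\hat\theta$. For a given list, they do not involve $G$.

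## 4 Assumptions and main results

The following assumptions are in force in all statements.

**(A1)** $T$ is independent of $(\mathbf X,Y)$, and $G(y)>0$ for all $y>0$. If $F_0(0)>0$, then also $G(0)>0$.

**(A2)** The support of $F_0$ has at least $J+1$ points, and $\int y^{2J+\varepsilon}\,\mathrm dF_0<\infty$ for some $\varepsilon>0$.

**(A3)** With $m_0=\int y\,\mathrm dF_0$, the constant $L$ is strictly larger than $m_0$, $1/m_0$ and $|\int(y-m_0)^j\,\mathrm dF_0|$ for $2\le j\le J$.

*Remark 1* Assumption (A1) gives every response a positive chance of being observed. No continuity of $G$ and no integrability of $1/G$ is required. Assumption (A3) ensures that the classes below are not degenerate.

Let $\mathcal P(\kappa)$ be the set of laws of $(\mathbf X,Y)$ satisfying Eqs. (3) and (7). For a set of laws $\mathcal P$, the *minimax radius* $\mathcal R_n(m;\mathcal P)$ is the infimum of those $r$ for which some estimator $\tilde m$, possibly using $G$, satisfies

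$$\sup_{\mathcal P}\mathbf P(\|\tilde m-m\|>r)\le n^{-2}.$$

We define $\mathcal R_n(v;\mathcal P)$ in the same way. Upper bounds at this level give almost sure rates by the Borel–Cantelli lemma.

For $0\le j\le J$, put

$$\omega_j(k)=\inf\{[g]_k:\ g\text{ a monic polynomial of degree }j\}.$$

Thus $\omega_0(k)=[1]_k$ and $\omega_1(k)=\inf_z[y-z]_k$. For $b>0$, let $\rho_j(b)$, which depends on $n$, be the unique positive solution of

$$\rho=\omega_j\big(n_*\rho^{d/b}\big). \tag{10}$$

Finally, let

$$R_n(\kappa)=\sum_{j=0}^J\rho_j(\beta\vee s_{j+1}). \tag{11}$$

The sign $\asymp$ means that the ratio stays between two positive constants for large $n$. These may depend on $F_0,G,L,J,d,\ell$ and the smoothness vectors.

**Theorem 4.1** *Under* (A1)–(A3), *for every smoothness vector $\kappa$,*

$$\mathcal R_n(m;\mathcal P(\kappa))\asymp R_n(\kappa),\qquad \mathcal R_n(v;\mathcal P(\kappa))\asymp\rho_0(\beta\vee s_1)+\rho_1(s_1).$$

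*Both rates are attained, without knowledge of $G$, by the estimators of Sect. 3 with $\mathcal K=\{\kappa\}$. If $\omega_0(k)=O(k^{-c})$ for some $c>0$, they are also the minimax rates for the expected uniform loss.*

*Remark 2* For $J=1$, the rates for $m$ and $v$ are

$$\rho_0(\beta\vee s)+\rho_1(\beta)\qquad\text{and}\qquad\rho_0(\beta\vee s)+\rho_1(s).$$

We always have $\omega_1=O(\omega_0)$, and the larger modulus enters only through the smoother of the two functions.

**Corollary** *Assume* (A1)–(A3) *with $J=1$. The minimax radius for $m$ has the complete-data order $n_*^{-\beta/(2\beta+d)}$ if and only if*

$$\int\frac{y^2}{G(y)}\,\mathrm dF_0<\infty\quad\text{and}\quad\omega_0(k)=O(k^{-1/q}),\qquad q=2+\frac d\beta-\frac d{\beta\vee s}.$$

*For $s\le\beta$, this reduces to $\int \mathrm dF_0/G<\infty$.*

We turn to unknown smoothness. Let $\mathcal K$ be finite. Call positive sequences $r_n(\kappa)$, $\kappa\in\mathcal K$, *attainable* if there are one estimator $\tilde m$ and a constant $C$ such that, for large $n$,

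$$\sup_{\mathcal P(\kappa)}\mathbf P\big(\|\tilde m-m\|>Cr_n(\kappa)\big)\le n^{-2}\qquad\text{for all }\kappa\in\mathcal K.$$

Write $\kappa\wedge\kappa'$ for the coordinatewise minimum.

**Theorem 4.2** *Assume* (A1)–(A3).

(i) *The sequences $r_n(\kappa)$ are attainable if and only if*

$$R_n(\kappa\wedge\kappa')=O\big(r_n(\kappa)+r_n(\kappa')\big)\qquad\text{for all }\kappa,\kappa'\in\mathcal K. \tag{12}$$

*In particular, $\mathcal R_n(m;\mathcal P(\kappa)\cup\mathcal P(\kappa'))\asymp R_n(\kappa\wedge\kappa')$.*

(ii) *Put $s_0=\infty$. Suppose that one index $i\in\{0,\dots,J\}$ satisfies $s_i\ge\beta\ge s_{i+1}$ for every $\kappa\in\mathcal K$. Then the rates $R_n(\kappa)$ are attained simultaneously by an estimator that does not use $G$.*

*Remark 3* For $J=1$, adaptation is free if we know which of $m$ and $v$ is the smoother. Otherwise it can cost a power of $n$ (Sect. 5). This cost is not caused by the level $n^{-2}$. On the union of two classes, every estimator has an error of order at least $R_n(\kappa\wedge\kappa')/\sqrt{\log n}$, with worst-case probability bounded away from zero.

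The last result concerns covariates that are also available from an untruncated source, such as a register.

**Theorem 4.3** *Assume* (A1)–(A3) *with $J=1$. Suppose that $n$ further covariates are drawn from $v$, independently of each other and of the data. Then the minimax radius for $m$ over $\mathcal P(\beta,s)$ is of order*

$$\rho_1(\beta)+\omega_0(n_*),$$

*whatever $s$ is. On any finite family of classes, one estimator that does not use $G$ attains these rates. The lower bound holds even if $v$ is known to be uniform.*

*Remark 4* We make no claim about the cost of solving Eq. (9). For $J=1$ and $s\ge\beta$, the rate of Theorem 4.1 is also attained by the explicit estimator

$$z+\psi_{y-z,h}(x)/\psi_{1,h'}(x),$$

where $(z,h)$ minimizes $h^\beta+\sigma_{y-z}(h)$ and $h'$ minimizes $h'^{\,s}+\sigma_1(h')$. It has the form used by Ould-Saïd and Lemdani, but with clipped terms, a shifted origin and two bandwidths.

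## 5 Examples

Suppose that $F_0(0)=0$ and that, near the origin, $F_0$ has a density of order $y^{a-1}$ and $G(y)$ is of order $y^\gamma$, with $a,\gamma>0$. We leave aside the boundary values $\gamma=a+2j$, $0\le j\le J$. Then

$$\omega_j(k)\asymp k^{-1/q_j},\qquad q_j=\max\Big\{2,\frac{a+\gamma}{a+j}\Big\}.$$

To see this, put $z=k^{-1/(a+\gamma)}$. The upper bound is Eq. (14) below with $g=y^j$ and $E=[0,z]$. For the lower bound, let $g$ be monic of degree $j$. A fixed multiple of $\mathrm{sign}(g)\mathbb 1_{[z/2,z]}$ lies in $\mathcal U_k$, and $\int_{z/2}^z|g|\,\mathrm dy\ge cz^{j+1}$ by scaling. Hence $\omega_j(k)\ge cz^{a+j}$. Lemma 6.1 adds $\omega_j(k)\ge ck^{-1/2}$.

It follows that

$$R_n(\kappa)\asymp\Big(\frac{\log n}n\Big)^{1/e},\qquad e=\max_{0\le j\le J}\Big\{q_j+\frac d{\beta\vee s_{j+1}}\Big\}. \tag{13}$$

### 5.1 Uniform truncation

Take $J=1$, $a=1/2$, $\gamma=1$ and $d=2$, so that $q_0=3$ and $q_1=2$.

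| Information | Optimal rate for $m$ |
|---|---|
| $(\beta,s)=(1,1)$ | $n_*^{-1/5}$ |
| $(\beta,s)=(1,2)$ | $n_*^{-1/4}$ |
| $(\beta,s)=(2,1)$ | $n_*^{-1/4}$ |
| $(1,2)$ or $(2,1)$, not known which | $n_*^{-1/5}$ |
| $(1,1)$, with $n$ untruncated covariates | $n_*^{-1/4}$ |

The second and last lines give the complete-data rate, although $\int\mathrm dF_0/G=\infty$.

### 5.2 Smooth conditional variance

Take $a=1$, $\gamma=4$, $d=4$ and $\beta=1$, so that $(q_0,q_1,q_2)=(5,5/2,2)$. With $J=1$, the rate is $n_*^{-1/9}$ for $s=1$ and $n_*^{-2/13}$ for $s=4$. If the conditional variance also has smoothness $4$, we may take $J=2$. The rate then becomes $n_*^{-1/6}$, as for complete data.

## 6 Proofs

The letters $C,c$ denote positive constants that depend neither on $n$ nor on the law within its class. Constants written $C_0,c_0$ depend only on $F_0,L,J,d,\ell$. We take $n$ large throughout.

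From Eq. (5), $[g]_k$ is a norm that increases with $|g|$. It is nonincreasing in $k$, while $\sqrt k\,[g]_k$ is nondecreasing. The last two properties pass to $\omega_j$, which is therefore continuous. For every Borel set $E$,

$$(1\wedge k^{-1/2})\int|g|\,\mathrm dF_0\le[g]_k\le\int_E|g|\,\mathrm dF_0+\Big(\frac1k\int_{E^c}\frac{g^2}G\,\mathrm dF_0\Big)^{1/2}. \tag{14}$$

The first bound uses a multiple of $\mathrm{sign}(g)$, and the second is the Cauchy–Schwarz inequality. In particular, $\omega_0(k)\to0$ by (A1).

Let $\langle g\rangle$ be the largest absolute coefficient of a polynomial $g$.

**Lemma 6.1** *Fix $y_0\in(0,1]$. For $k\ge1$ and $0\le j\le J$:*

(a) *$[g]_k\ge c\langle g\rangle\,\omega_j(k)$ for every polynomial $g$ of degree at most $j$;*

(b) *some monic $p_j$ of degree $j$, with all roots in $[0,y_0]$, satisfies $[(1+y)^{J-j}p_j]_k\le C\omega_j(k)$;*

(c) *$ck^{-1/2}\le\omega_j(k)\le C\omega_0(k)$ and $[y-m_0]_k\ge c\,\omega_0(k)$.*

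*If $k\le n$, then $p_j$ can be taken in $\mathcal G_n$.*

*Proof* By (A2), $\int|g|\,\mathrm dF_0$ is a norm on the polynomials of degree at most $J$. So Eq. (14) gives

$$[g]_k\ge c\langle g\rangle k^{-1/2},\qquad\big[(1+y)^J\mathbb 1_{\{y>y_0\}}\big]_k\le Ck^{-1/2}. \tag{15}$$

Factor a nonzero $g$ over $\mathbb C$ as $g_0\prod_{l\le i}(y-z_l)$, with $i\le j$. Then $\langle g\rangle\le|g_0|\prod_l(1+|z_l|)$. Let $z_l^*$ be the point of $[0,y_0]$ nearest to $z_l$. For $y\in[0,y_0]$,

$$(1+|z_l|)\,|y-z_l^*|\le3|y-z_l|.$$

Indeed, if $|z_l|\le2$, use $|y-z_l^*|\le|y-z_l|$. Otherwise, use $|y-z_l^*|\le1$ and $|y-z_l|\ge|z_l|-1$.

Thus $p=y^{j-i}\prod_l(y-z_l^*)$ satisfies $\langle g\rangle|p|\le3^J|g|$ on $[0,y_0]$. Using Eq. (15) on $(y_0,\infty)$, we get

$$\langle g\rangle\,[(1+y)^{J-j}p]_k\le C[g]_k .$$

This gives (a). Applied to a nearly optimal monic $g$, it gives (b).

The bounds on $\omega_j$ in (c) follow from Eq. (15) and from (a) with $g=1$. For the last bound, combine

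$$1\le(2/m_0)|y-m_0|+\mathbb 1_{\{y>m_0/2\}}$$

with $[\mathbb 1_{\{y>m_0/2\}}]_k\le Ck^{-1/2}\le C[y-m_0]_k$.

Finally, rounding the roots of $p_j$ down to multiples of $1/n$ changes the norm in (b) by at most $C/n\le C\omega_j(k)$. □

Since $\omega_j$ is continuous, positive, nonincreasing and tends to zero, Eq. (10) has a unique solution, and $\rho_j(b)\to0$. The bandwidth $h=\rho_j(b)^{1/b}$ satisfies $h\to0$ and $n_*h^d\to\infty$. Rounding it to a dyadic value and using the two monotonicity properties gives

$$\rho_j(b)\asymp\min_{h\in\mathcal H_n}\{h^b+\omega_j(n_*h^d)\}. \tag{16}$$

Also, $\rho_j(b)$ is nonincreasing in $b$ for large $n$.

Next we control the weights. Put $H(y)=D(y\wedge t,t)$. Since $G(t)S(t)\le\alpha\le1$, we have $cG\le H\le CG$, and hence $[g]_{k,H}\asymp[g]_k$ uniformly in $g$ and $k$. Moreover $w\le1/H$.

**Lemma 6.2** *For a suitable absolute constant $A$, with probability at least $1-n^{-2}/3$,*

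$$w_n\le3w,\qquad\Big|\frac{w_n(y)}{w(y)}-1\Big|\le C_0\Big(1\wedge\{n_*D(y\wedge t,y\vee t)\}^{-1/2}\Big) \tag{17}$$

*wherever $G(y)>0$, and*

$$c_0[g]_{n_*h^d,H}\le\sigma_g(h)\le C_0[g]_{n_*h^d,H}\qquad(g\in\mathcal G_n,\ h\in\mathcal H_n). \tag{18}$$

*Proof* Quadrants form a V-C class. The relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al. 2005, Theorem 5.1) give an absolute constant $A_0$ such that, with the stated probability,

$$|D_n-D|\le A_0\big(\sqrt{D/n_*}+1/n_*\big)\quad\text{everywhere}.$$

Choose $A$ so large that, on this event, $D_n\ge A/n_*$ implies $|D_n/D-1|\le1/4$.

Each of the three quadrants in Eq. (4) contains the one with corner $(y\wedge t,y\vee t)$. Hence $w_n/w\le(5/4)(4/3)^2<3$. If $n_*D(y\wedge t,y\vee t)$ exceeds a large absolute constant, the threshold defining $w_n$ is passed. Each of the three relative errors is then at most $C_0\{n_*D(y\wedge t,y\vee t)\}^{-1/2}$. In the remaining case, $|w_n/w-1|\le2$ suffices. This proves Eq. (17).

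On the same event, $H_n\le2H+C_0/n_*$ and $H\le2H_n+C_0/n_*$. For $k\le n_*$, each of $\mathcal U_k(H)$ and $\mathcal U_k(H_n)$ is therefore contained in $C_0$ times the other. This proves Eq. (18). □

**Lemma 6.3** *There is $B=B(F_0,L,J,d,\ell)$ such that, with probability at least $1-2n^{-2}/3$, Eq. (18) holds and*

$$\|\psi_{g,h}-\Pi_h\psi_g\|\le B\sigma_g(h)\qquad(g\in\mathcal G_n,\ h\in\mathcal H_n). \tag{19}$$

*Proof* Condition on the first $n_1$ observations, on the event of Lemma 6.2. Fix $g$, $h$ and a cube $Q$ of side $h$. Write $k=n_*h^d$, $\sigma=\sigma_g(h)$ and $W=g(Y)w_n(Y)$.

Expand $K_h$ in a rescaled orthonormal basis of polynomials. It then suffices to bound by $C_0\sigma$ the difference between the sample mean of

$$Z=h^{-d}\,\mathbb 1_Q(\mathbf X)\phi(\mathbf X)(W)_\tau$$

and $\lambda h^{-d}\,\mathbb E[\mathbb 1_Q\phi\,g(Y)]$, for at most $C_0$ functions $\phi$ with $|\phi|\le1$. We use repeatedly that, by Eq. (3),

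$$h^{-d}\,\mathbb E[\mathbb 1_Q\,\xi(Y)]\le L^2\int\xi\,\mathrm dF_0\qquad(\xi\ge0). \tag{20}$$

*Clipping.* With $\tau_0=k[g]_{k,H}$, we claim that

$$I:=\int\Big(\frac{g^2}{\tau_0H}\wedge|g|\Big)\mathrm dF_0\le[g]_{k,H}.$$

The function $u=\mathrm{sign}(g)\{1\wedge|g|/(\tau_0H)\}$ satisfies $\int gu\,\mathrm dF_0=I$ and $\int u^2H\,\mathrm dF_0\le I/\tau_0$. If $I>\tau_0/k$, then $u\sqrt{\tau_0/(kI)}\in\mathcal U_k(H)$. This gives $[g]_{k,H}\ge\sqrt{\tau_0I/k}>\tau_0/k$, a contradiction.

Now $w_n\le3w\le3/H$, and $\tau=k\sigma\ge c_0\tau_0$. So Eqs. (2), (4) and (20) give

$$h^{-d}\,\mathbf E\big[\mathbb 1_Q\{(W^2/\tau)\wedge|W|\}\big]\le C_0I\le C_0\sigma. \tag{21}$$

Since $|W-(W)_\tau|\le(W^2/\tau)\wedge|W|$, clipping changes the expectation by at most $C_0\sigma$.

*Fluctuation.* We have $|Z|\le n_*\sigma$, and $\mathbf EZ^2\le C_0n_*\sigma^2$ by Eq. (21). By Bernstein's inequality, for $M\ge1$ the sample mean deviates from $\mathbf EZ$ by more than $M\sigma$ with probability at most $2n^{-c_0M}$. There are at most $C_0n^{J+1}$ choices of $(g,h,Q,\phi)$. A large $M$ makes the total probability at most $n^{-2}/3$.

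*Weights.* The remaining error is at most $\lambda h^{-d}\,\mathbb E[\mathbb 1_Q|g|\,|w_n/w-1|]$.

The function $1\wedge(n_*H)^{-1/2}$ lies in $\mathcal U_k(H)$. So the contribution of $Y\le t$ is at most $C_0[g]_{k,H}$, by Eqs. (17) and (20).

For $y>t$, we have $D(t,y)\ge D(t,t)S(y)$. Let $2\vartheta<2$ be the exponent conjugate to $2+\varepsilon/J$. Since $\mathbb P(S(Y)\le z)\le z$ and $\mathbb P(\mathbf X\in Q)\le Lh^d$,

$$\mathbb E[\mathbb 1_QS(Y)^{-\vartheta}]\le\int_0^{Lh^d}z^{-\vartheta}\,\mathrm dz\le C_0h^{d(1-\vartheta)}.$$

Hölder's inequality, (A2) and Eq. (20) now give $h^{-d}\,\mathbb E[\mathbb 1_Q|g|S(Y)^{-1/2}]\le C_0h^{-d/2}$. Hence the contribution of $Y>t$ is at most

$$C_0\big(1\wedge\{kD(t,t)\}^{-1/2}\big).$$

This is at most $C_0[g]_{k,H}$, because $H\le D(t,t)$ and $\int|g|\,\mathrm dF_0\ge c_0$. Equation (18) completes the proof. □

The next lemma is deterministic.

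**Lemma 6.4** *Let $\theta$ be the parameter of a law in $\mathcal P(\kappa)$, and let $\hat\theta\in\Theta(\hat\kappa)$. Let $\Delta$ denote the value at $\hat\theta$ minus the value at $\theta$. Suppose that*

$$\|\Pi_h\Delta\psi_g\|\le C[g]_{n_*h^d}\qquad(g\in\mathcal G_n,\ h\in\mathcal H_n). \tag{22}$$

*Then, writing $(\beta,s_1,\dots,s_J)$ for $\kappa\wedge\hat\kappa$,*

$$\|\Delta m\|\le CR_n(\kappa\wedge\hat\kappa),\qquad\|\Delta v\|\le C\{\rho_0(\beta\vee s_1)+\rho_1(s_1)\}.$$

*Proof* The operator $\Pi_h$ acts cube by cube, is bounded in $\|\cdot\|$ and reproduces polynomials of degree $2\ell$. So $\|f-\Pi_hf\|\le Ch^b$ for each function $f$ below of smoothness at least $b$. Put $\nu=\lambda v=\psi_1$. Since $\Delta\lambda=\int\Delta\nu$, we have $\|\Delta v\|\le C\|\Delta\nu\|$.

Choose $y_0$ in Lemma 6.1 so small that every monic $p$ of degree $j\in\{1,\dots,J\}$ with roots in $[0,y_0]$ satisfies

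$$\mathbb E[p'(Y)\mid\mathbf X=x]\ge c,\qquad x\in\Omega. \tag{23}$$

This is possible: for $p=y^j$ the left side is at least $L^{1-J}$ by Jensen's inequality, and moving the roots changes it by at most $Cy_0$. We also take $y_0\le1/(2L)$.

*Step 1: a bound for $m$ that uses no smoothness of $v$.* For $z\in[0,1]$,

$$\hat\nu\,\Delta m=\Delta\psi_{y-z}-(m-z)\Delta\nu. \tag{24}$$

On a cube $Q$ of side $h$, let $P$ and $\hat P$ be Taylor polynomials within $Ch^\beta$ of $m$ and $\hat m$. Put $q=\hat P-P$ and $M=\sup_Q|q|$. Multiply Eq. (24) by $h^{-d}q$ and integrate over $Q$.

The left side is at least $cM^2-CMh^\beta$, since $\hat\nu\ge1/L$ and norms on polynomials of bounded degree are equivalent. On the right side, replace $m$ by $P$ at a cost of $CMh^\beta$. Both $q$ and $q(P-z)$ have degree at most $2\ell$, so $\Delta\psi_{y-z}$ and $\Delta\nu$ may be replaced by their projections. Therefore

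$$\|\Delta m\|\le C\big(\|\Pi_h\Delta\psi_{y-z}\|+\|\Pi_h\Delta\nu\|+h^\beta\big). \tag{25}$$

Take $z=0$. Equations (22) and (16), with Lemma 6.1(b) for $j=0$, give

$$\|\Delta m\|\le C\rho_0(\beta)=o(1). \tag{26}$$

This proves the assertion for $m$ when $\beta\ge s_1$.

*Step 2: the density.* Equation (22) with $g=1$ gives

$$\|\Delta\nu\|\le C\rho_0(s_1), \tag{27}$$

which suffices when $s_1\ge\beta$. If $s_1<\beta$, take $h$ minimizing Eq. (16) for $\rho_1(s_1)$, and let $p_1=y-z$ come from Lemma 6.1 at $k=n_*h^d$. The product $\psi_{y-z}=(m-z)\nu$ has smoothness $s_1$ at both parameters. Hence $\|\Delta\psi_{y-z}\|\le C\rho_1(s_1)$. Since $m-z\ge1/(2L)$, Eqs. (24) and (26) give $\|\Delta\nu\|\le C\{\rho_1(s_1)+\rho_0(\beta)\}$.

*Step 3: the regression function when $\beta<s_1$.* Let $i$ be the largest index with $s_i>\beta$. Put

$$E_j=\|\Delta\nu\|+\sum_{l=2}^j\|\Delta\mu_l\|,\qquad E=E_i+\|\Delta m\|.$$

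Fix $1\le j\le i$. Let $\rho=\rho_j(\beta\vee s_{j+1})$, and let $h$ be the corresponding minimizer in Eq. (16). Take $p=p_j\in\mathcal G_n$ from Lemma 6.1 at $k=n_*h^d$. If $j<i$, let also $q=yp\in\mathcal G_n$. Both have norm $[\cdot]_k$ at most $C\rho$. Expanding Eq. (8) gives, uniformly on $\Omega$,

$$\Delta\psi_p=\psi_{p'}\Delta m+O(E_j+\|\Delta m\|^2),$$

$$\Delta\psi_q=\psi_{q'}\Delta m+\nu\,\Delta\mu_{j+1}+O(E_j+\|\Delta m\|^2).$$

The coefficients $\psi_{p'},\psi_{q'},\nu$ are bounded and equicontinuous over the class, and $h\to0$. So, if $a$ is one of them, $\|\Pi_h(af)-a\Pi_hf\|=o(1)\|f\|$ for bounded $f$. Also $\psi_{p'}\ge c$ by Eq. (23), $\nu\ge1/L$, and $\|\Delta m\|^2=o(1)E$ by Eq. (26).

Applying $\Pi_h$ to the first expansion yields

$$\|\Pi_h\Delta m\|\le C(\rho+E_j)+o(1)E.$$

If $j<i$, the second expansion then gives the same bound for $\|\Pi_h\Delta\mu_{j+1}\|$. Adding the approximation error $Ch^{s_{j+1}}\le C\rho$, we get

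$$E_{j+1}\le C\{\rho_j(s_{j+1})+E_j\}+o(1)E.$$

If $j=i$, then $h^\beta\le C\rho$, so that

$$\|\Delta m\|\le C\{\rho_i(\beta)+E_i\}+o(1)E.$$

Starting from Eq. (27), these inequalities give $E\le CR_n(\kappa\wedge\hat\kappa)+o(1)E$. The result follows. □

We now construct the laws used for the lower bounds.

**Lemma 6.5** *Let $\mathcal K$ be finite, $0\le j\le J$ and $b>0$. For all small $\eta>0$ and large $n$, there are laws $P_1,P_2$ such that:*

(a) *for $\kappa\in\mathcal K$, $P_1\in\mathcal P(\kappa)$ if $\beta\le b$, and $P_2\in\mathcal P(\kappa)$ if $s_{j+1}\le b$;*

(b) *their regression functions are at distance $\eta\rho_j(b)$;*

(c) *the Kullback–Leibler divergence between the observed $n$-samples is at most $C\eta^2\log n$.*

*If $j\ge1$, both laws have $v\equiv1$.*

*Proof* Put $\rho=\rho_j(b)$, $h=\rho^{1/b}$ and $k=n_*h^d$, so that $\omega_j(k)=\rho$. Let $\zeta$ be infinitely differentiable and supported in $(0,1)^d$, with $\int\zeta=0$ and $\sup|\zeta|=1$. Set $\delta(x)=\eta\rho\,\zeta(x/h)$.

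*Perturbations.* The set

$$\Big\{\Big(\int y^lu\,\mathrm dF_0\Big)_{0\le l\le j}:\ u\in\mathcal U_k\Big\}$$

is convex, and it is compact because $\mathcal U_k$ is weakly compact in $L^2(F_0)$. Its support function is $g\mapsto[g]_k$, where polynomials are identified with their coefficients. By Lemma 6.1(a), it contains a centred ball of radius $c\rho$. So there are $u_0,\dots,u_j\in(C/\rho)\,\mathcal U_k$ with

$$\int y^iu_l\,\mathrm dF_0=\mathbb 1_{\{i=l\}},\qquad 0\le i,l\le j.$$

Their moments of orders $j<i\le J$ are bounded. Indeed, divide $y^i$ by $p_j$. The quotient and remainder have bounded coefficients, and the remainder has degree less than $j$. The multiple of $p_j$ contributes at most $(C/\rho)[(1+y)^{J-j}p_j]_k\le C$.

If $j=0$, Lemma 6.1(b,c) also gives $u_*\in(C/\rho)\,\mathcal U_k$ with $\int(y-m_0)u_*\,\mathrm dF_0=1$ and bounded moments up to order $J$.

By (A2), there are bounded functions $e_1,\dots,e_J$, not depending on $n$, with $\int y^ie_l\,\mathrm dF_0=\mathbb 1_{\{i=l\}}$ for $0\le i\le J$. Put $M_l(\delta)=\int\{(y+\delta)^l-y^l\}\,\mathrm dF_0$ and

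$$\xi(x,y)=\begin{cases}\sum_{l=1}^jM_l(\delta(x))\,u_l(y),&j\ge1,\\ \delta(x)\,u_*(y),&j=0.\end{cases}$$

Then $\iint\xi\,\mathrm dF_0\,\mathrm dx=0$, and

$$|\xi|\le C\eta,\qquad\iint\xi^2G\,\mathrm dF_0\,\mathrm dx\le C\eta^2h^d/k=C\eta^2/n_* . \tag{28}$$

Let $P_1$ and $P_2$ have the following densities with respect to $\mathrm dx\,\mathrm dF_0$:

$$\mathbf f_1=1+\sum_{l=1}^JM_l(\delta(x))\,e_l(y),\qquad\mathbf f_2=\mathbf f_1-\xi .$$

*Membership.* Under $P_1$ we have $v\equiv1$, and the first $J$ conditional moments are those of $F_0$ shifted by $\delta(x)$. So $m=m_0+\delta$ and $\mu_2,\dots,\mu_J$ are constant. Under $P_2$ we have $m\equiv m_0$. If $j\ge1$, then also $v\equiv1$ and $\mu_2,\dots,\mu_j$ are constant.

Each nonconstant function among $v,m,\mu_2,\dots,\mu_J$ has the form $\Psi_n(\delta(x))$. Here $\Psi_n(0)$ is its value under $\mathrm dx\,\mathrm dF_0$, and each derivative of $\Psi_n$ is bounded near $0$, uniformly in $n$. Thus the derivatives of order $i$ of $\Psi_n(\delta)-\Psi_n(0)$ are $O(\eta h^{b-i})$. Its Hölder norm of any fixed order at most $b$ is therefore $O(\eta)$. By (A3), Eqs. (3) and (7) hold as claimed for small $\eta$. This proves (a) and (b).

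*Divergence.* Suppose that a law has a density proportional to $\mathbf f$, where $1/2\le\mathbf f\le2$. Then one observation has density $\mathbf f/\iint\mathbf fG\,\mathrm dF_0\,\mathrm dx$ on $\{T\le Y\}$, with respect to $\mathrm dx\,\mathrm dF_0\,\mathrm dG$. For two such functions $\mathbf f,\tilde{\mathbf f}$, the normalizing constants are bounded below. Their squared difference is at most $\iint(\mathbf f-\tilde{\mathbf f})^2G\,\mathrm dF_0\,\mathrm dx$. Bounding the Kullback–Leibler divergence by the chi-square divergence gives, for $n$ observations,

$$\mathrm{KL}\le Cn\iint(\mathbf f-\tilde{\mathbf f})^2G\,\mathrm dF_0\,\mathrm dx. \tag{29}$$

With Eq. (28), this proves (c). □

We use two facts from Tsybakov (2009, Lemma 2.6 and Theorem 2.5).

**(F1)** The two error probabilities of any test between two laws add up to at least $e^{-\mathrm{KL}}/2$.

**(F2)** Suppose that $M+1\ge3$ laws have targets at mutual distances at least $2r$, and divergences to one of them at most $(\log M)/10$. Then every estimator has error at least $r$, with probability bounded below by an absolute constant, under one of these laws.

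By (F1), if $\mathrm{KL}\le\log n$ and $n>4$, no estimator has error less than half the distance between the two targets with probability at least $1-n^{-2}$ under both laws.

*Proof of Theorem 4.1* On the event of Lemma 6.3, the true parameter satisfies Eq. (9) with $B$ in place of $2B$. Hence some term of the dense sequence fits the data. Equations (9), (18) and (19) imply Eq. (22), and Lemma 6.4 gives both upper bounds.

For the lower bound on $m$, apply Lemma 6.5 for each $j$ with $b=\beta\vee s_{j+1}$. Both laws lie in $\mathcal P(\kappa)$. For a small fixed $\eta$, (F1) gives $\mathcal R_n(m;\mathcal P(\kappa))\ge\eta\rho_j(b)/2$.

For $v$, compare the densities $1$ and $1+\delta(x)u(y)$, in the notation of the preceding proof. Take first $(j,b,u)=(0,\beta\vee s_1,u_0)$, and then $(j,b,u)=(1,s_1,u_0+m_0u_1)$. In both cases $v=1+\delta$, and in the second case $m\equiv m_0$. Every nonconstant function in Eq. (7) has a smoothness index at most $b$. So the membership and divergence arguments apply unchanged, and (F1) gives the lower bounds $c\rho_0(\beta\vee s_1)$ and $c\rho_1(s_1)$.

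Consider now the expected loss. The upper bounds persist, because the estimators are bounded by $L$ and the rates exceed $n^{-2}$. If $\omega_0$ decays polynomially, each bandwidth $h$ in Lemma 6.5 is at most $n^{-c}$. Translate the perturbation $\xi$, or $\delta u$ for the target $v$, to $M=\lfloor1/h\rfloor^d$ disjoint cubes, and add each translate separately to the density $1$.

These laws belong to $\mathcal P(\kappa)$ by the same argument. Indeed, for $j\ge1$ the density $1+\xi$ has $v\equiv1$, $m=m_0+\delta$ and constant $\mu_2,\dots,\mu_j$, while for $j=0$ it has $m=m_0+\delta/v$. The targets are separated by $c\eta\rho_j(b)$. The divergences to the unperturbed law are at most $C\eta^2\log n\le(\log M)/10$ for small $\eta$. Now (F2) applies. □

*Proof of the Corollary* Let $\epsilon_n=n_*^{-\beta/(2\beta+d)}$. By Lemma 6.1(c), $\rho_1(\beta)\ge c\epsilon_n$. For $M>0$, the inequality $\rho_j(b)\le M\epsilon_n$ is equivalent to $\omega_j(n_*(M\epsilon_n)^{d/b})\le M\epsilon_n$. By the monotonicity properties of $\omega_j$, for $b\ge\beta$,

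$$\rho_j(b)=O(\epsilon_n)\iff\omega_j(k)=O\big(k^{-1/(2+d/\beta-d/b)}\big).$$

It remains to show that $\omega_j(k)=O(k^{-1/2})$ if and only if $\int y^{2j}G^{-1}\,\mathrm dF_0<\infty$. Sufficiency follows from Eq. (14).

Conversely, let $p$ be a limit point, as $k\to\infty$, of the polynomials in Lemma 6.1(b). Since $\sqrt k[g]_k$ is nondecreasing, $\sqrt k[p]_k\le C$ for all $k$. Any bounded $u$ with $\int u^2G\,\mathrm dF_0\le1$ satisfies $u/\sqrt k\in\mathcal U_k$ for large $k$, so $\int pu\,\mathrm dF_0\le C$. Hence $\int p^2G^{-1}\,\mathrm dF_0<\infty$. As $|p(y)|\ge cy^j$ near zero, the result follows from (A1) and (A2). □

*Proof of Theorem 4.2* (i) Suppose that Eq. (12) holds, and list $\mathcal K$ in increasing order of $r_n$. Let the true law lie in $\mathcal P(\kappa)$. On the event of Lemma 6.3, the sequence in $\Theta(\kappa)$ contains a parameter fitting the data. So $r_n(\hat\kappa)\le r_n(\kappa)$, and Lemma 6.4 gives

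$$\|\hat m-m\|\le CR_n(\kappa\wedge\hat\kappa)\le Cr_n(\kappa).$$

Conversely, fix $\kappa,\kappa'$ and $j$. Apply Lemma 6.5 with

$$b=(\beta\wedge\beta')\vee(s_{j+1}\wedge s'_{j+1}).$$

Each of $P_1,P_2$ belongs to $\mathcal P(\kappa)\cup\mathcal P(\kappa')$. By (F1), the minimax radius of this union is at least $c\rho_j(b)$. Taking the largest term gives the lower bound $cR_n(\kappa\wedge\kappa')$, and hence Eq. (12).

The upper bound for the union follows by taking $r_n(\kappa)=r_n(\kappa')=R_n(\kappa\wedge\kappa')$. Replacing $\eta$ by $\eta/\sqrt{\log n}$ makes the divergence bounded, which proves the claim in Remark 3.

(ii) For each $j$, the maximum $\beta\vee s_{j+1}$ is now attained by the same coordinate throughout $\mathcal K$. So every term of $R_n(\kappa\wedge\kappa')$ is a term of $R_n(\kappa)$ or of $R_n(\kappa')$, and Eq. (12) holds with $r_n=R_n$. To avoid using $G$, order the list by

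$$\hat R_n(\kappa)=\sum_{j=0}^J\min\big\{h^{\beta\vee s_{j+1}}+\sigma_g(h):\ h\in\mathcal H_n,\ g\in\mathcal G_n,\ \deg g=j\big\}.$$

By Eqs. (16), (18) and Lemma 6.1, each term is of the same order as the corresponding term of $R_n(\kappa)$, on the event of Lemma 6.3. Thus $R_n(\hat\kappa)\le CR_n(\kappa)$, and the argument of (i) applies. □

The same comparison justifies Remark 4. With Eq. (19), it gives $\|\psi_{1,h'}-\lambda v\|\le C\rho_0(s)$ and $\|\psi_{y-z,h}-\lambda(m-z)v\|\le C\rho_1(\beta)$. It remains to divide, using $\lambda v\ge1/L$.

*Proof of Theorem 4.3* Let $\tilde v_h(x)$ be the mean of $K_h(x,\cdot)$ over the additional covariates, and write $k=n_*h^d$. Apply Bernstein's inequality as in Lemma 6.3, enlarging $B$ if necessary. With probability at least $1-n^{-2}/3$,

$$\|\tilde v_h-\Pi_hv\|\le Bk^{-1/2}\qquad(h\in\mathcal H_n).$$

Add these constraints, with $2B$, to Eq. (9), and list $\mathcal K$ by decreasing $\beta$. Then, with probability at least $1-n^{-2}$, we have $\hat\beta\ge\beta$, Eq. (22) holds, and $\|\Pi_h\Delta v\|\le Ck^{-1/2}$.

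Equation (22) with $g=1$ and $h=1$ gives $|\Delta\lambda|\le C\omega_0(n_*)$. Since $\Delta\nu=\hat\lambda\,\Delta v+v\,\Delta\lambda$,

$$\|\Pi_h\Delta\nu\|\le C\{k^{-1/2}+\omega_0(n_*)\}.$$

Insert this in Eq. (25), with $y-z=p_1$ from Lemma 6.1. We obtain

$$\|\Delta m\|\le C\{\omega_1(k)+h^\beta+\omega_0(n_*)\},$$

and Eq. (16) gives the upper bound.

For the lower bound, Lemma 6.5 with $j=1$ and $b=\beta$ gives two laws with $v\equiv1$. The additional sample has the same distribution under both, so (F1) yields $c\rho_1(\beta)$.

Finally, by Lemma 6.1(c), choose $u\in\mathcal U_{n_*}$ with $\int(y-m_0)u\,\mathrm dF_0\ge c\,\omega_0(n_*)$. Compare the density $1$ with the density proportional to $1+\eta u(y)$. Under both, $\mathbf X$ is uniform and independent of $Y$, and both lie in $\mathcal P(\beta,s)$ for small $\eta$. Their regression functions differ by at least $c\eta\,\omega_0(n_*)$. By Eq. (29), the divergence is at most $C\eta^2\log n$, and (F1) completes the proof. □
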